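# Money Does Not Always Reconcile Privacy with Truthfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao showed how to make truthful, efficient mechanisms differentially private when the type space is small. Huang and Kannan showed that, with payments, social welfare can be optimized truthfully and privately with a loss logarithmic in the number of outcomes. These results suggest that truthfulness adds little to the cost of privacy once money is available. We refute this, for mechanisms that are truthful in expectation in dominant strategies and may use arbitrary confidential payments.

First, we give one fixed social welfare game, with countably many types and outcomes, in which each requirement alone is cheap. With $n$ players, VCG is optimal, and an $(\varepsilon,\eta)$-differentially private algorithm loses $O(\log(n/\eta)/\varepsilon)$ for $\varepsilon\le1$. Yet every truthful $(\varepsilon,\eta)$-private mechanism has an input on which the optimum is at least $3n/8$ and its own expected welfare is at most $2n^3\eta$.

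Second, assuming one-way functions, we give finite games in which any three of truthfulness, pure differential privacy, loss $o(n)$ and polynomial time are achievable without money, while all four are not achievable even with money.

We also show that in a game on $N$ sites of a line, for $\eta\le(6n)^{-2}$, truthfulness raises the number of players needed from $2^{O(\log^*N)}$ to $\Theta(\log N)$. Finally, on every convex symmetric domain of valuations, an accurate truthful mechanism with $\eta\ll 1/n$ implies online learnability at a polynomial rate.

## 1 Introduction

A curator who makes a public decision from personal data has two obligations to the participants. The decision should reveal little about any one of them, which is formalized by differential privacy. It should also give none of them a reason to misreport, which is formalized by truthfulness. Privacy implies approximate truthfulness [17], but only in the weak sense that every report is about as good as every other [19].

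Xiao [24] therefore asked for mechanisms that are private, exactly truthful, and approximately efficient (PTE). He constructed them for games with a small type space, and asked whether a PTE mechanism can always match the efficiency of a non-private one. Privacy by itself is sometimes expensive, so the substance of the question is the following.

> *If a game can be solved truthfully, and can also be solved privately, can it be solved in both ways at once?*

**Payments and social welfare.** The most favorable setting is that of social welfare with payments, where the VCG mechanism always supplies truthfulness. Huang and Kannan [14] proved that the Exponential Mechanism, with suitable payments, is truthful as well. It loses $O(\log|S|/\varepsilon)$ on an outcome space $S$. This is commonly read as an affirmative answer for social welfare (see [21, Section 5.1]).

However, the Exponential Mechanism is often not the best private algorithm. Approximate differential privacy permits algorithms whose loss is almost or entirely independent of $|S|$. There are also fast private algorithms for problems where the Exponential Mechanism is too slow to run. We show that in both cases the better algorithm may have no truthful counterpart, whatever payments are used.

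## 2 Our results

### 2.1 Our model

We use the first model of [24], in which privacy is a constraint on the mechanism and does not enter the players' utilities. There are $n$ players with valuations in $[-1,1]$, and the objective is their sum. The *loss* of a mechanism is its worst-case expected shortfall from the optimum. Truthfulness is in expectation and in dominant strategies.

Our lower bounds require only the outcome to be private. Payments may be unbounded, need not be private or computable, and need not satisfy individual rationality. Throughout this section $0<\varepsilon\le1$.

### 2.2 A game with no useful PTE mechanism

In the game ROUTE, the curator chooses one route. Each player follows it for as long as it agrees with her own preferred route. Her value is a Hölder-continuous function of how far she gets.

**Theorem 2.1** (see Theorem 4.4). *There is a social welfare game with countable type and outcome spaces such that the following hold for all $n$ and $0<\eta\le1/2$.*

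1. *VCG is truthful and has loss $0$.*
2. *Some $(\varepsilon,\eta)$-private algorithm has loss $O(\log(n/\eta)/\varepsilon)$.*
3. *Every truthful $(\varepsilon,\eta)$-private mechanism has expected welfare at most $2n^3\eta$ on some input whose optimum is at least $3n/8$.*

When $\eta=o(n^{-2})$, a truthful private mechanism thus guarantees only a vanishing fraction of the optimum. The game does not depend on $n$, so a larger population does not help. Changing the Hölder exponent extends this conclusion to $\eta=n^{-c}$ for any fixed $c>1$. It fails for $\eta=\omega(1/n)$ (Remark 6.3). By [14], a fixed game with this behavior must have infinitely many outcomes.

**The idea.** Truthfulness implies that if a player's valuation changes by a function $u$, then the expected value of $u$ at the outcome cannot fall. We choose $u$ to be a reward on a secret set of outcomes, minus a small penalty on the outcomes that earlier changes rewarded.

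Only one player knows the secret, so a private mechanism cannot collect the reward. It therefore cannot move toward the penalized outcomes either. We repeat this step, each time hiding a new secret inside the previous one. The rewards add up to a large social welfare, but the mechanism is never allowed to move toward it.

### 2.3 Polynomial time

Xiao's transformation preserves polynomial running time, and he points out that the mechanism of [14] need not. We show that this is unavoidable.

**Theorem 2.2** (Informal, see Theorem 5.4). *Assume that one-way functions exist, and fix $\varepsilon$. There is a family of finite social welfare games in which any three of the following properties can be achieved together without money:*

- *truthfulness;*
- *pure $\varepsilon$-differential privacy;*
- *loss $O(n^{0.01})$;*
- *polynomial time.*

*Every polynomial-time, truthful, $(\varepsilon,o(1/n))$-private mechanism for these games has loss at least $(1/6-o(1))n$, even with payments.*

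In particular, no efficient transformation produces PTE mechanisms in general, even when it is given both an efficient truthful mechanism and an efficient private algorithm.

### 2.4 The line, and online learning

The same obstruction appears in a simple location problem. A facility is built at one of $N$ sites on a line, or is not built. Each interested player names an interval. She gains if the facility is built inside it, and loses if it is built elsewhere.

**Theorem 2.3** (Informal, see Theorem 5.5). *Let $0<\eta\le(6n)^{-2}$ and $n\ge5/\varepsilon$, and let $N$ be at least an absolute constant. The best loss of a truthful $(\varepsilon,\eta)$-private mechanism for this game is $\Theta(\min\{n,\log N/\varepsilon\})$, with or without money. Without truthfulness, the loss is at most $2^{O(\log^*N)}\operatorname{polylog}(n/\eta)/\varepsilon$.*

The quantity $\log N$ is, up to a constant factor, the Littlestone dimension of intervals. This reflects a general connection to online learning.

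**Theorem 2.4** (Informal, see Theorem 6.1 and Corollary 6.2). *Suppose that the set of valuations is convex and closed under negation. If a truthful $(\varepsilon,o(1/n))$-private mechanism has loss $o(n)$ with $n\ge1/\varepsilon$ players, then the normalized sequential Rademacher complexity is $o(1)$ at horizons $T\gg(\varepsilon n)^3$. If the valuations include a class of Littlestone dimension $d$, such a mechanism needs $n=\Omega(d^{1/3}/\varepsilon)$ players.*

### 2.5 Comparison with related work

**Truthful private mechanisms.** The general positive results are those of Xiao [24], Chen et al. [7], and Huang and Kannan [14]. Their losses depend on the number of types or of outcomes. The negative results in [20, 24] arise from charging players for their loss of privacy, which we do not do. Fish et al. [10] study a different tradeoff, among privacy, welfare and fairness in facility location.

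For submodular public projects, private approximation is tractable [12], while truthful approximation is not in the value oracle model [9]. There, truthfulness is already hard without privacy. In our games each requirement is easy alone.

**Private and online learning.** Alon et al. [1] proved that private learning needs $\Omega(\log^*d)$ samples for Littlestone dimension $d$. Thresholds show that this is nearly the best bound in terms of $d$ [6, 8]. Gonen, Hazan and Moran [11] derive online learners from pure private learners.

Bun [5], building on Blum [4], separated efficient private learning from efficient online learning. That is the closest precedent for Theorem 2.2. We take from it the idea of a sequence that is easy to compute in only one direction, which we implement as a hash chain [16]. These works do not involve incentives.

**Techniques.** The monotonicity inequality is classical [3, 23], and sharpening it by a small perturbation of the valuation goes back at least to [18]. Secrets that extend a known prefix appear in the interior point lower bound of [6]. The telescoping in Lemma 4.2 resembles the analysis of follow-the-leader [15]. Lemma 3.1 is a variant of the choosing mechanism of [2]. Our contribution is to combine monotonicity with unpredictability so that the mechanism cannot move.

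## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For a bounded function $g$ and a distribution $p$, let $\langle g,p\rangle=\mathbb E_{s\leftarrow p}[g(s)]$.

**Games.** A game has a type space $Q$, a countable outcome space $S$, and valuations $v:Q\times S\to[-1,1]$. We write $v_t=v(t,\cdot)$. The welfare of a profile $\underline t\in Q^n$ is $w(\underline t,s)=\sum_i v(t_i,s)$.

**Mechanisms.** A mechanism assigns to each profile a distribution $M(\underline t)$ on $S$ and expected payments $P_i(\underline t)\in\mathbb R$. It is *$\xi$-truthful* if, for all $\underline t$, $i$ and $t'$,

$$\langle v_{t_i},M(\underline t)\rangle-P_i(\underline t)\ \ge\ \langle v_{t_i},M(\underline t^{-i},t')\rangle-P_i(\underline t^{-i},t')-\xi .$$

It is *truthful* if $\xi=0$, and *moneyless* if all payments are zero. It has *loss at most $\delta$* if $\langle w(\underline t,\cdot),M(\underline t)\rangle\ge\sup_s w(\underline t,s)-\delta$ for all $\underline t$. Polynomial time means expected polynomial time on every input, so that rational probabilities can be sampled exactly.

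**Differential privacy.** Two profiles are neighbors if they differ in one player. The mechanism is *$(\varepsilon,\eta)$-private* if, for all neighbors and all $g:S\to[0,1]$,

$$\langle g,M(\underline t')\rangle\le e^\varepsilon\langle g,M(\underline t)\rangle+\eta. \tag{3.1}$$

This is equivalent to the usual definition using events. Pure privacy is the case $\eta=0$. If the profiles differ in at most $r$ players, iterating (3.1) gives

$$\langle g,M(\underline t')\rangle\le e^{r\varepsilon}\big(\langle g,M(\underline t)\rangle+r\eta\big). \tag{3.2}$$

**Private algorithms.** Sampling from $H$ candidates with probability proportional to $e^{\alpha g}$ gives expected score at least $\max g-\alpha^{-1}\ln H$. The next lemma lets the list of candidates depend on the input. Its proof is in Appendix A.

**Lemma 3.1.** *Let $g(\underline t,s)$ be a score on a countable set that changes by at most $\kappa$ between neighboring profiles. Let $0<\eta<1$, $0<\alpha\le\varepsilon/(2\kappa)$ and $\Delta\ge2\kappa+\alpha^{-1}\ln(2H/\eta)$. Suppose that each profile has a nonempty set $C(\underline t)$ of at most $H$ candidates such that*

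$$g(\underline t,s)\le\max_{s'\in C(\underline t)}g(\underline t,s')-\Delta\qquad\text{for all } s\notin C(\underline t).$$

*Then sampling from $C(\underline t)$ with probability proportional to $e^{\alpha g(\underline t,s)}$ is $(\varepsilon,\eta)$-private. The expected score is within $\Delta$ of the maximum.*

**Fact 3.2** ([6]). *Let $1/n\le\varepsilon\le1$ and $0<\eta\le1/2$. There is an $(\varepsilon,\eta)$-private algorithm that takes $n$ points of $[N]$ and estimates, for every $z$, the number of points that are at most $z$. With probability at least $1-1/n$, all errors are at most $2^{O(\log^*N)}\operatorname{polylog}(n/\eta)/\varepsilon$.*

## 4 A game with no useful PTE mechanism

### 4.1 Two consequences of truthfulness

The following standard fact is the only use of truthfulness in our lower bounds.

**Lemma 4.1.** *Let $M$ be $\xi$-truthful. Suppose that $\underline t'$ is obtained from $\underline t$ by changing the types of $r$ players, and that each change adds the same function $u$ to the player's valuation. Then*

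$$\langle u,M(\underline t')-M(\underline t)\rangle\ge-2r\xi.$$

*Proof.* For $r=1$, add the truthfulness inequalities for the old and the new type. The payments cancel. In general, change one player at a time and sum. ∎

**Lemma 4.2.** *Let $M$ be truthful, let $\underline t^0,\dots,\underline t^L$ be profiles, and put $p_k=M(\underline t^k)$. Let $a_1,\dots,a_L$ be bounded functions on $S$, let $A_k=\sum_{j\le k}a_j$, and let $\mu,\gamma>0$. Suppose that every type change from $\underline t^{k-1}$ to $\underline t^k$ adds $\mu(a_k-\gamma A_{k-1})$ to the player's valuation, and that there is at least one such change unless this function is zero. Then*

$$\langle A_L,p_L\rangle\le\sum_{k=1}^L\Big(\langle a_k,p_k\rangle+\frac1\gamma\langle a_k,p_k-p_{k-1}\rangle\Big).$$

*Proof.* Lemma 4.1 gives $\langle A_{k-1},p_k-p_{k-1}\rangle\le\gamma^{-1}\langle a_k,p_k-p_{k-1}\rangle$. Substitute this into the identity

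$$\langle A_k,p_k\rangle-\langle A_{k-1},p_{k-1}\rangle=\langle a_k,p_k\rangle+\langle A_{k-1},p_k-p_{k-1}\rangle$$

and sum over $k$. ∎

### 4.2 The ROUTE game

A *route* is a step function $s:[0,\ell)\to\{0,1,2,\dots\}$ of rational length $|s|=\ell\in[0,1]$. It is right-continuous and has finitely many breakpoints, all rational. Its *prefixes* are its restrictions to intervals $[0,\ell')$ with rational $\ell'\le\ell$. The *overlap* $x\wedge s$ is the largest $z\le\min\{|x|,|s|\}$ such that $x$ and $s$ agree on $[0,z)$.

**Definition 4.3.** Fix $\theta\in(0,1)$. The outcomes of $\mathsf{ROUTE}_\theta$ are the routes. A type is a pair $(x,f)$, where $x$ is a route of length $1$ and $f:[0,1]\to\mathbb R$ satisfies

$$f(0)=0,\qquad |f(z)-f(z')|\le|z-z'|^\theta .$$

We require $f$ to be piecewise linear with finitely many vertices, all rational. The valuation is $v((x,f),s)=f(x\wedge s)$.

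**Theorem 4.4.** *Let $n\ge1$, $m=\lceil n^{\theta/(1-\theta)}\rceil$, $L=nm$ and $0<\eta\le1/2$. The following hold in $\mathsf{ROUTE}_\theta$.*

1. *There is a truthful mechanism with loss $0$.*
2. *For $0<\varepsilon\le1$, there is an $(\varepsilon,\eta)$-private algorithm with loss $O(\log(n/\eta)/(\theta\varepsilon))$.*
3. *For every finite $\varepsilon$ and every truthful $(\varepsilon,\eta)$-private mechanism, there is a profile with optimum at least $3n/8$ on which the expected welfare is at most $2nL\eta$.*

Theorem 2.1 is the case $\theta=1/2$, where $L=n^2$.

*Proof of part 1.* Truncating $s$ to length $\max_i(x_i\wedge s)$ changes no overlap. It therefore suffices to consider prefixes of the reported routes. Along each reported route, welfare is a continuous piecewise linear function of the length, with rational breakpoints. Hence the maximum is attained, and VCG applies. ∎

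### 4.3 Privacy alone is cheap

Let $D=\lceil n^{1/\theta}\rceil$. A *grid route* is a route whose length is a multiple of $1/D$. Let $\#(s)$ be the number of players whose route has $s$ as a prefix.

> **Input:** types $(x_i,f_i)$ for $i\in[n]$. Set $\alpha=\varepsilon/8$ and $\Delta=\lceil8+\alpha^{-1}\ln(2(nD+1)/\eta)\rceil$.
>
> 1. If $n<\Delta$, output the empty route.
> 2. Give each grid route the score $g(\underline t,s)=w(\underline t,s)-2(\Delta-\#(s))_+$.
> 3. Among the grid routes with $\#(s)>0$, sample $s$ with probability proportional to $e^{\alpha g(\underline t,s)}$.

**Algorithm 4.5.** A private algorithm for $\mathsf{ROUTE}_\theta$.

*Proof of Theorem 4.4, part 2.* If $n<\Delta$, the output is constant and the loss is below $\Delta$. So assume $n\ge\Delta$. The candidate set $C$ of step 3 has at most $nD+1$ elements. The score changes by at most $4$ between neighbors.

Let $s$ be any route, and let $s'$ be its longest grid prefix with $\#(s')\ge\Delta$. This exists because the empty route has count $n$.

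Any players with $x_i\wedge s\ge|s'|+1/D$ share the next grid prefix of $s$. There are thus at most $\Delta-1$ of them, and each loses at most $1$ when $s$ is replaced by $s'$. Every other player's overlap changes by less than $1/D$, so she loses at most $D^{-\theta}\le1/n$. Therefore

$$\max_C g\ \ge\ g(\underline t,s')=w(\underline t,s')\ \ge\ w(\underline t,s)-\Delta. \tag{4.1}$$

If $s$ is a grid route outside $C$, then (4.1) gives $g(\underline t,s)=w(\underline t,s)-2\Delta\le\max_Cg-\Delta$. Lemma 3.1 now shows that the algorithm is private and has expected score at least $\max_Cg-\Delta$. Since $w\ge g$, (4.1) bounds the loss by $2\Delta$. ∎

### 4.4 Privacy and truthfulness together

*Proof of Theorem 4.4, part 3.* Fix an integer $K\ge3e^\varepsilon/\eta$, and choose $y_1,\dots,y_L$ independently and uniformly from $[K]$. Let $x$ be the route with value $y_k$ on $[(k-1)/L,k/L)$. Let $x^{(k)}$ agree with $x$ on $[0,k/L)$ and equal $0$ on $[k/L,1)$. Define

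$$\rho_k(z)=\min\{1,(Lz-k+1)_+\},\qquad a_k(s)=\rho_k(x\wedge s),\qquad \mu=\frac1{2m},\qquad\gamma=\frac1{2L}.$$

Thus $a_k(s)$ is the fraction of the $k$th segment of $x$ that $s$ follows.

**The profiles.** In $\underline t^0$, every player has type $(x^{(0)},0)$. The players then take turns. At step $k\in[L]$, the player $i\equiv k\pmod n$ changes her type to $(x^{(k)},f_k)$, where

$$f_k=\mu\sum_{j\in J_k}\Big(\rho_j-\gamma\sum_{l<j}\rho_l\Big),\qquad J_k=\{j\in[k]:j\equiv k \ (\mathrm{mod}\ n)\}.$$

Call the resulting profile $\underline t^k$. It depends only on $y_1,\dots,y_k$.

**These are valid types.** Write $f_k=\mu(F_1-F_2)$, where $F_1=\sum_{j\in J_k}\rho_j$. Both $F_1$ and $F_2$ are nondecreasing and vanish at $0$.

The function $F_1$ has slope $0$ or $L$. The set where its slope is $L$ lies in a $(1/m)$-periodic set of measure $1/L$ per period. On an interval of length $h\le1$, its increase is therefore at most

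$$\min\{Lh,\ mh+1\}\ \le\ mh+\min\{Lh,1\}\ \le\ mh+(Lh)^\theta\ \le\ 2mh^\theta .$$

The last step uses $L^\theta=n^\theta m^\theta\le m$.

The slope of $F_2$ is at most $\gamma mL=m/2$, so its increase is also at most $2mh^\theta$. Both increases lie in $[0,2mh^\theta]$. Hence $f_k$ changes by at most $\mu\cdot2mh^\theta=h^\theta$, as required.

**The optimum.** The function $f_k$ is constant on $[k/L,1]$, so $f_k(x^{(k)}\wedge s)=f_k(x\wedge s)$ for every $s$. Step $k$ therefore adds exactly $\mu(a_k-\gamma A_{k-1})$ to one player's valuation, where $A_k=\sum_{j\le k}a_j$. It follows that

$$w(\underline t^L,\cdot)=\mu\sum_{k=1}^L(a_k-\gamma A_{k-1})\ \le\ \mu A_L. \tag{4.2}$$

At the outcome $x$, every $a_k$ equals $1$. So

$$w(\underline t^L,x)=\mu\Big(L-\frac{\gamma L(L-1)}2\Big)\ge\frac34\mu L=\frac{3n}8 .$$

**The mechanism's welfare.** Let $p_k=M(\underline t^k)$. If $a_k(s)>0$, then $s$ takes the value $y_k$ at the point $(k-1)/L$. The distribution $p_{k-1}$ is independent of $y_k$, so $\mathbb E\langle a_k,p_{k-1}\rangle\le1/K$.

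For every choice of $x$, the profiles $\underline t^{k-1}$ and $\underline t^k$ are neighbors. By (3.1),

$$\mathbb E\langle a_k,p_k\rangle\le e^\varepsilon/K+\eta\le4\eta/3 .$$

Now apply (4.2) and Lemma 4.2, using $a_k\ge0$:

$$\mathbb E\langle w(\underline t^L,\cdot),p_L\rangle\ \le\ \mu L(1+2L)\frac{4\eta}3\ \le\ 4\mu L^2\eta\ =\ 2nL\eta .$$

Some choice of $x$ attains at most this average, and the corresponding $\underline t^L$ is the required profile. ∎

## 5 Finite games

### 5.1 The BUILD game

We now turn to finite games in which the welfare maximizer is truthful even without money.

**Definition 5.1.** Let $X$ be a finite set of sites, and let $\mathcal F$ be a family of subsets of $X$ that contains $\varnothing$. The outcomes of $\mathsf{BUILD}(\mathcal F)$ are $S=X\cup\{\circ\}$, where $\circ$ means that nothing is built. There is an indifferent type $\perp$, with $v_\perp=0$. Each $I\in\mathcal F$ is also a type, with

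$$v_I=2\cdot\mathbf 1_I-\mathbf 1_X .$$

A site in $I$ is said to *serve* type $I$. Such a player gets $1$ if she is served, $-1$ if another site is built, and $0$ if nothing is built. Truthfulness is required of all types, including $\perp$.

**Lemma 5.2.** *Fix offsets $z:S\to\mathbb R$ and a linear order on $S$ for breaking ties. The moneyless mechanism that maximizes $w(\underline t,s)+z(s)$ is truthful. Consequently, $\mathsf{BUILD}(\mathcal F)$ has a moneyless, truthful, $(\varepsilon,0)$-private mechanism with loss at most $4\ln|S|/\varepsilon$.*

*Proof.* Suppose that an honest player of type $t$ obtains $s$ but strictly prefers $s'$. The difference $v_t(s')-v_t(s)$ is $1$ if one of the two outcomes is $\circ$, and is $2$ otherwise. No type has a larger difference on this pair. Hence no misreport improves the score of $s'$ relative to $s$, and $s'$ still cannot win.

Now draw the offsets independently from the Gumbel distribution with scale $4/\varepsilon$. The winner is then $s$ with probability proportional to $e^{\varepsilon w(\underline t,s)/4}$. This is the Exponential Mechanism [17] for a score of sensitivity $2$, which has the stated privacy and loss. ∎

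**Lemma 5.3.** *Let $L,r\ge1$ be integers, let $b=Lr\ge2$ and $a=\lfloor b/2\rfloor$, and suppose that $a+b\le n$. Let $I_1,\dots,I_L\in\mathcal F$ be random sets that always have a common site.*

*Let $\underline t^0$ consist of $a$ players of type $\varnothing$ and $n-a$ of type $\perp$. Obtain $\underline t^k$ from $\underline t^{k-1}$ by changing the next $r$ players of type $\perp$ to type $I_k$. For a mechanism $M$, put*

$$\beta=\frac1L\sum_{k=1}^L\Pr[M(\underline t^{k-1})\in I_k],$$

*where the probability is over the sets and the mechanism. If $M$ is $\xi$-truthful and $(\varepsilon,\eta)$-private, then its loss $\delta$ satisfies*

$$\delta\ \ge\ \frac a2\Big(1-2Le^{r\varepsilon}(\beta+r\eta)-2b\xi\Big).$$

*Proof.* Let $p_k=M(\underline t^k)$, and let $\pi_k=p_k(X)$ be the probability of building. Lemma 4.1 with $u=v_{I_k}$ gives $\pi_k-\pi_{k-1}\le2p_k(I_k)+2r\xi$. Sum over $k$, take expectations, and apply (3.2):

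$$\mathbb E\pi_L-\pi_0\le2Le^{r\varepsilon}(\beta+r\eta)+2b\xi .$$

At $\underline t^0$, every site has welfare $-a$, so $\delta\ge a\pi_0$. At $\underline t^L$, the optimum is $b-a\ge a$ and $\circ$ has welfare $0$, so $\delta\ge a(1-\pi_L)$. Adding these gives $2\delta\ge a(1-\mathbb E\pi_L+\pi_0)$, which proves the lemma. ∎

### 5.2 Polynomial time

If one-way functions exist, there is a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ [13]. Let $F(y)$ be the first half of $G(y)$. Fix an integer $c\ge2$, and let the number of players be $n=\lambda^c$.

The sites are $X=[n]\times\{0,1\}^\lambda$. They form a forest in which $(j,y)$ has depth $j$ and, for $j>1$, has parent $(j-1,F(y))$. We count each site among its own ancestors and descendants.

Let $\mathcal F$ consist of $\varnothing$ and, for each site, its set of descendants. A player reports such a set by naming its top site. Call this game $\mathsf{CHAIN}_\lambda$. Its types and outcomes have $O(\lambda)$ bits, and its valuations are computable in polynomial time.

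**Theorem 5.4.** *Fix $c\ge2$ and $0<\varepsilon\le1$, and let $G$ be a pseudorandom generator. As $\lambda\to\infty$, the following hold in $\mathsf{CHAIN}_\lambda$.*

1. *There is a polynomial-time, moneyless, truthful mechanism with loss $0$.*
2. *There is a moneyless, truthful, $(\varepsilon,0)$-private mechanism with loss $O(\lambda)$.*
3. *There is a polynomial-time, $(\varepsilon,0)$-private algorithm with loss $O(\lambda)$.*
4. *If $\xi,\eta=o(1/n)$, then every $\xi$-truthful $(\varepsilon,\eta)$-private mechanism whose outcome is sampled in polynomial time has loss at least $(1/6-o(1))n$.*

Theorem 2.2 is the case $c=100$. The remaining triple of properties is achieved by never building.

*Proof.* **Part 1.** Use Lemma 5.2 with zero offsets. Break ties in favor of $\circ$, then by smaller depth, then lexicographically. A site that serves nobody has welfare at most $0$. Any other site has the same welfare as its deepest reported ancestor. So the winner is $\circ$ or a reported site, and it can be found in polynomial time.

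**Part 2.** This is Lemma 5.2, since $\ln|S|=O(\lambda)$.

**Part 3.** Let $\#(s)$ be the number of players who report a descendant of $s$. Put $\eta_0=\varepsilon/(n|S|)$. Choose $\alpha\in[\varepsilon/20,\varepsilon/10]$ with $e^\alpha$ rational, and an integer $\Delta=O(\lambda)$ with $\Delta\ge10+\alpha^{-1}\ln(2(n^2+1)/\eta_0)$. Define $g(\underline t,\circ)=0$ and, for sites,

$$g(\underline t,s)=w(\underline t,s)-3(\Delta-\#(s))_+ .$$

This score changes by at most $5$ between neighbors. The set $C=\{\circ\}\cup\{s:\#(s)>0\}$ has at most $n^2+1$ elements and can be listed in polynomial time.

We claim that $\max_Cg\ge w(\underline t,s)-2\Delta$ for every site $s$. If $s$ serves fewer than $\Delta$ players, then $w(\underline t,s)<\Delta$, and $\circ$ proves the claim. Otherwise, the players served by $s$ report ancestors of $s$. Let $s'$ be the $\Delta$th deepest of these reports, counted with multiplicity. Then $\#(s')\ge\Delta$, and $s'$ serves all but at most $\Delta-1$ of these players. So $g(\underline t,s')=w(\underline t,s')\ge w(\underline t,s)-2\Delta$, as claimed.

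A site outside $C$ has score $w(\underline t,s)-3\Delta\le\max_Cg-\Delta$. Lemma 3.1 therefore gives a polynomial-time $(\varepsilon,\eta_0)$-private algorithm with loss at most $3\Delta$.

To obtain pure privacy, we use the standard device of outputting a uniform element of $S$ with probability $1/n$. This adds at most $2$ to the loss. It adds $1/(n|S|)$ to the probability of each outcome, which absorbs the additive term because $\eta_0\le(e^\varepsilon-1)/(n|S|)$.

**Part 4.** Apply Lemma 5.3 with $r=1$ and $L=\lfloor2n/3\rfloor$. Choose $y_L$ uniformly, and put $y_{k-1}=F(y_k)$ for $k=L,\dots,1$. Let $I_k$ be the set of descendants of $(k,y_k)$. All these sets contain $(L,y_L)$. Since $a=(1/3-o(1))n$, it suffices to show that $\beta$ is negligible in $\lambda$.

Given $(k,y_{k-1})$, one can compute $\underline t^{k-1}$ and run $M$. If the outcome lies in $I_k$, its ancestor at depth $k$ reveals $y_k$. We thus have an efficient algorithm $\mathcal A$ such that, for uniform $k\in[L]$,

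$$\Pr[\mathcal A(k,F(y_k))=y_k]\ge\beta .$$

Suppose that $\beta$ is at least an inverse polynomial for infinitely many $\lambda$. By Markov's inequality, we may truncate $\mathcal A$ to strict polynomial time and keep this property.

The image of a uniform string under $F$ is pseudorandom. By a hybrid argument over the at most $L$ applications of $F$, the pair $(k,y_k)$ is computationally indistinguishable from $(k,y)$ with $y$ uniform. The event $\mathcal A(k,F(y))=y$ can be tested efficiently from $(k,y)$. It therefore has non-negligible probability for uniform $y$ as well.

This breaks $G$. Given $(z,z')\in\{0,1\}^{2\lambda}$, choose $k$ at random and accept if $G(\mathcal A(k,z))=(z,z')$. The test accepts $G(y)$ with non-negligible probability, and accepts a uniform string with probability at most $2^{-\lambda}$. ∎

### 5.3 The line

Let $\mathsf{LINE}_N$ be the game $\mathsf{BUILD}(\mathcal F)$ in which $X=[N]$ and $\mathcal F$ consists of all intervals, including the empty one.

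**Theorem 5.5.** *Let $0<\varepsilon\le1$, $n\ge5/\varepsilon$, $N\ge e^9$ and $0<\eta\le(6n)^{-2}$. The following hold in $\mathsf{LINE}_N$.*

1. *There is a moneyless, truthful mechanism with loss $0$.*
2. *There is an $(\varepsilon,\eta)$-private algorithm with loss $2^{O(\log^*N)}\operatorname{polylog}(n/\eta)/\varepsilon$.*
3. *There is a moneyless, truthful, $(\varepsilon,0)$-private mechanism with loss at most $\min\{n,4\ln(N+1)/\varepsilon\}$.*
4. *Every $\frac1{6n}$-truthful $(\varepsilon,\eta)$-private mechanism has loss at least $\frac1{288}\min\{2n,\ln N/\varepsilon\}$.*

*Proof.* Parts 1 and 3 follow from Lemma 5.2, since never building has loss at most $n$.

For part 2, represent the interval $[l,h]$ by the points $l$ and $h+1$ of $[N+1]$. For the types $\varnothing$ and $\perp$, let both points be $N+1$. The number of players served by $s$ is the number of first points at most $s$, minus the number of second points at most $s$.

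Estimate both families of counts using Fact 3.2, and estimate the number of players other than $\perp$ using Laplace noise. Give each of the three steps a third of the privacy budget. This estimates $w(\underline t,\cdot)$ uniformly, and we output a maximizer of the estimate. The failure probability in Fact 3.2 adds $O(1)$ to the loss.

For part 4, put

$$B=\min\Big\{\frac{2n}3,\frac{\ln N}{3\varepsilon}\Big\},\qquad r_j=\Big\lceil\frac{2+\ln j}\varepsilon\Big\rceil .$$

Let $L$ be the largest integer with $Lr_L\le B$. It exists because $r_1\le3/\varepsilon\le B$. Write $r=r_L$, $b=Lr$ and $a=\lfloor b/2\rfloor$. Then $a+b\le n$. Since $(L+1)r_{L+1}\le4Lr_L$, we also have $b\ge B/4$.

Let $K=\lceil8Le^{r\varepsilon}\rceil$. Then $\ln K\le\ln9+\ln L+r\varepsilon\le3r\varepsilon$, so $K^L\le e^{3b\varepsilon}\le N$. Start from $I_0=[K^L]$. Split $I_{k-1}$ into $K$ equal intervals, and let $I_k$ be a uniformly random one.

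In Lemma 5.3 this gives $\beta\le1/K$, so $2Le^{r\varepsilon}\beta\le1/4$. Using $e^{r\varepsilon}\le e^3L$, $b\le2n/3$ and $L\le n/3$, we also get

$$2be^{r\varepsilon}\eta\le\frac{4e^3}{9\cdot36}<\frac14,\qquad 2b\xi\le\frac29<\frac14 .$$

The loss is therefore at least $a/8\ge b/24\ge B/96$. ∎

**Remark 5.6.** An $(\varepsilon,\eta)$-private algorithm is automatically $O(\varepsilon+\eta)$-truthful [17]. Take $N=2^n$, $\eta=(6n)^{-2}$ and a suitable $\varepsilon=\operatorname{polylog}(n)/n$. Part 2 then gives loss $o(n)$, with an incentive to lie of $\operatorname{polylog}(n)/n$. By part 4, reducing this incentive to $1/(6n)$ forces loss $\Omega(n)$. In this game, payments improve the approximate truthfulness that privacy already provides by at most a polylogarithmic factor.

## 6 Truthful privacy and online learning

Let $V=\{v_t:t\in Q\}$. The normalized *sequential Rademacher complexity* of the game is

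$$R_T=\sup_u\ \mathbb E_\sigma\sup_{s\in S}\frac1T\sum_{j=1}^T\sigma_ju_j(s).$$

Here $\sigma$ is uniform in $\{-1,1\}^T$, and each $u_j\in V$ may depend on $\sigma_1,\dots,\sigma_{j-1}$.

This quantity controls the online problem in which a learner repeatedly picks an outcome and is then rewarded according to a valuation in $V$. For finite $S$, the minimax expected regret over $T$ rounds is at most $2TR_T$ [22].

**Theorem 6.1.** *Suppose that $V$ is convex and $V=-V$. Let $0<\varepsilon\le1$ and $n\ge1/\varepsilon$. If there is a truthful $(\varepsilon,\eta)$-private mechanism for $n$ players with loss at most $\delta$, then for every $T$,*

$$R_T\le\frac{8\delta}n+27\Big(\frac{(\varepsilon n)^3}T\Big)^{1/4}+16\sqrt{n\eta}.$$

*Proof.* Let $r=\lfloor1/\varepsilon\rfloor$ and $L=\lfloor n/r\rfloor$. Then $n/2\le Lr\le n$ and $L\le2\varepsilon n$. If $T<L$, the claimed bound exceeds $1$ and is trivial, so assume $T\ge L$. Put

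$$B=\lceil T/L\rceil,\qquad\beta=B^{-1/2}+r\eta,\qquad\zeta=\sqrt{L\beta}\ \le\ (L^3/T)^{1/4}+\sqrt{n\eta}.$$

Since $16\cdot8^{1/4}<27$, it suffices to prove $R_T\le8\delta/n+16\zeta$. We may assume $\zeta\le1$.

**The profiles.** Fix $u$, and split $[T]$ into $L$ consecutive blocks of size at most $B$. Define

$$a_k=\frac1B\sum_{j\in\text{block }k}\sigma_ju_j,\qquad A_k=\sum_{j\le k}a_j .$$

Start with all valuations equal to zero. At step $k$, give $r$ new players the valuation $\frac12(a_k-\frac\zeta LA_{k-1})$. It belongs to $V$ by convexity and symmetry. We use one fixed type for each element of $V$, so the resulting profile $\underline t^k$ depends only on the signs in the first $k$ blocks. Let $p_k=M(\underline t^k)$.

**Privacy and truthfulness.** Condition on the first $k-1$ blocks, and fix $s$. Then $Ba_k(s)$ is a sum of at most $B$ martingale differences, each bounded by $1$. Hence $\mathbb E\langle|a_k|,p_{k-1}\rangle\le B^{-1/2}$. By (3.2) and $r\varepsilon\le1$, we get $\mathbb E\langle|a_k|,p_k\rangle\le e\beta$. Lemma 4.2 with $\gamma=\zeta/L$ now gives

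$$\mathbb E\langle A_L,p_L\rangle\le L\Big(e\beta+\frac L\zeta(e+1)\beta\Big)\le\frac{7L^2\beta}\zeta=7L\zeta .$$

**Efficiency.** Since $|A_{k-1}|\le k-1$, the function $\frac2rw(\underline t^L,\cdot)$ is uniformly within $\zeta L/2$ of $A_L$. The loss guarantee implies

$$\mathbb E\sup_sA_L(s)\le\mathbb E\langle A_L,p_L\rangle+\frac{2\delta}r+\zeta L\le L\Big(8\zeta+\frac{4\delta}n\Big).$$

Finally, $\frac1T\sum_j\sigma_ju_j=\frac BTA_L$ and $BL\le2T$. Hence $R_T\le16\zeta+8\delta/n$. ∎

A class of $\{-1,1\}$-valued valuations has *Littlestone dimension at least $d$* if $u_1,\dots,u_d$ can be chosen from it, adaptively as above, so that every sign sequence has an outcome $s$ with $u_j(s)=\sigma_j$ for all $j$.

**Corollary 6.2.** *In the setting of Theorem 6.1, suppose that $V$ contains a class of Littlestone dimension $d$. If $\delta\le n/32$ and $\eta\le1/(4096n)$, then $n=\Omega(d^{1/3}/\varepsilon)$.*

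*Proof.* We have $R_d=1$. Theorem 6.1 with $T=d$ gives $27((\varepsilon n)^3/d)^{1/4}\ge1/2$. ∎

**Remark 6.3.** Online learnability does not explain Theorem 4.4, because $\mathsf{ROUTE}_\theta$ has $R_T=O(T^{-\theta/2})$. To see this, round overlaps down to multiples of $1/D$, which changes each valuation by at most $D^{-\theta}$. The rounded valuation is

$$\sum_{j=1}^D\Big(f\big(\tfrac jD\big)-f\big(\tfrac{j-1}D\big)\Big)\,\mathbf 1\big[x\wedge s\ge\tfrac jD\big].$$

This is an inner product of two vectors indexed by grid routes. One depends on the type and has Euclidean norm at most $D^{1/2-\theta}$. The other depends on $s$ and has norm at most $D^{1/2}$. Thus $R_T\le D^{-\theta}+D^{1-\theta}/\sqrt T$, and we take $D=\lceil\sqrt T\rceil$.

This bound also shows that some restriction on $\eta$ is needed for the impossibility in Section 4. Sample $k$ players with replacement, and run VCG with their multiplicities as weights. The mechanism is truthful and $(0,k/n)$-private. By symmetrization, its loss is at most $2nR_k$, which is $o(n)$ as $k\to\infty$.

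## 7 Conclusions

Payments make the Exponential Mechanism truthful, but they cannot match every private algorithm. In our games, truthfulness removes the advantage of approximate over pure privacy, or the advantage of a fast private algorithm over the Exponential Mechanism.

Several questions remain. We do not have a characterization of the games that admit PTE mechanisms with payments. By Remark 6.3, private solvability and online learnability together are not sufficient. Our proof for $\mathsf{ROUTE}_\theta$ does not cover Lipschitz valuations ($\theta=1$), and we do not know whether the exponent $1/3$ in Corollary 6.2 can be raised to $1$. Finally, the game in Theorem 5.4 is cryptographic, and it would be interesting to find the same separation in a standard combinatorial problem.

## A Omitted proofs

*Proof of Lemma 3.1.* Fix neighboring profiles. Write $g,g'$ for their scores, $C,C'$ for their candidate sets, $p,p'$ for their output distributions, and $Z,Z'$ for the normalizing constants.

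Each score attains its global maximum on its candidate set, and the two maxima differ by at most $\kappa$. For $s\in C\setminus C'$,

$$g(s)\le g'(s)+\kappa\le\max g'-\Delta+\kappa\le\max g-\Delta+2\kappa .$$

Hence $p(C\setminus C')\le He^{-\alpha(\Delta-2\kappa)}\le\eta/2$. Symmetrically, $p'(C'\setminus C)\le\eta/2$, and so

$$(1-\eta/2)Z'\le\sum_{s\in C\cap C'}e^{\alpha g'(s)}\le e^{\alpha\kappa}Z .$$

For $s\in C\cap C'$, it follows that $(1-\eta/2)p(s)\le e^{2\alpha\kappa}p'(s)\le e^\varepsilon p'(s)$. Thus, for any event $U$,

$$p(U)\le\eta/2+p(U\cap C\cap C')\le\eta+e^\varepsilon p'(U).$$

This proves privacy. The expected score is at least $\max g-\alpha^{-1}\ln H\ge\max g-\Delta$. ∎
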